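# Demand Response with Temporal Preferences: the Area under the Efficiency Loss Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the consumption game of Jacquot, Beaude, Gaubert and Oudjane, system costs are quadratic and each consumer weighs a bill against a quadratic discomfort through a factor $\alpha$. In their experiments, daily proportional billing shows one peak of inefficiency at an intermediate $\alpha$. We ask whether favorable data could remove this peak. For $N$ consumers with equal energy needs, we prove that the excess social cost at equilibrium, measured in money and integrated over $\ln\frac{\alpha}{1-\alpha}$, is exactly $(\ln N-1+1/N)\,G$, where $G$ is the largest feasible saving in system costs. This holds for any horizon, nonflexible load, power bounds and feasible preferred profiles. For unequal needs we give sharp two-sided bounds. For hourly billing with a constant nonflexible load, a common discomfort weight and feasible flat profiles, the area is $(\ln 2-1/2)\,G$ up to an explicit error. For daily billing with equal needs, a common weight and $H\le N$ periods, every instance loses at least $G/(224H)$ at some $\alpha$. The order $1/H$ is optimal, and the Price of Anarchy can have $\lfloor H/2\rfloor$ peaks. Last, for equal needs and an unrestricted horizon, we describe all Price of Anarchy curves of daily billing up to uniform approximation.

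## I. Introduction

Demand Response (DR) programs encourage households to move flexible uses, such as vehicle charging, away from expensive hours. The way the provider divides its costs defines a game between the households. When consumers only care about their bills, the Daily Proportional (DP) billing of Mohsenian-Rad *et al.* [1] leads to minimal system costs. The Hourly Proportional (HP) billing [2] does not in general. Its Price of Anarchy (PoA) is bounded in [3], [4], following the method of [5].

Jacquot, Beaude, Gaubert and Oudjane [6] give each consumer a preferred profile, and follow the equilibria as the weight $\alpha$ of this preference goes from 0 to 1. They compute the equilibria explicitly for two periods, no nonflexible load and inactive bounds, and they simulate thirty Texan households. In both cases they observe that the PoA of DP is unimodal in $\alpha$. On the Texan data it peaks at 1.122.

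This raises a question: *is the peak a feature of these instances, or is it forced by the billing rule?* One could hope that suitable constraints, or a suitable mix of preferences, make DP nearly efficient for all $\alpha$ while DR remains useful. A worst-case bound on the PoA cannot settle this. It requires a lower bound that holds on every instance.

PoA curves have been studied in routing games, with the demand as parameter. Colini-Baldeschi, Cominetti and Scarsini [7] obtain oscillating curves from geometrically spaced scales, an idea that we reuse in Sec. V. Cominetti, Dose and Scarsini [8] describe the curve between its break points for affine costs, using a scaling law between equilibria and optima. A similar law holds for DP with equal energy needs. The inefficiency of DP itself is the free riding known from team production [9], [10]. We are not aware of an identity for the area under the loss curve in either literature. Our identity resembles Bode's integral in control [11]: the data can move the loss along the axis, but cannot change its total relative to the gain from DR.

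We make four contributions.

1. We compute the area for DP in the full model of [6], exactly for equal energy needs and within sharp bounds otherwise (Thm. 1).
2. We estimate the area for HP when the nonflexible load is constant, the discomfort weight is common and flat profiles are feasible (Thm. 2).
3. For DP with a common weight, we bound the height of the peak from below on every instance (Thm. 3). The bound has the right order for equal needs and $N\ge H$, and unimodality can fail as soon as there are four periods (Thm. 5).
4. For DP with equal needs, we show that the system cost curve determines the PoA curve, and we identify the curves that can be approximated when the horizon is unrestricted (Thm. 4).

Sec. II recalls the game and Sec. III defines the loss and its area. Sec. IV contains the general results, and Sec. V treats two explicit examples.

## II. Framework and Consumption Game

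We use the model of [6], with $N\ge2$ consumers and $H\ge2$ periods.

### A. Consumers and their preferences

Consumer $n$ needs an energy $E_n>0$ and chooses a profile in
$$\mathcal L_n:=\Big\{\ell_n\in\mathbb R^H:\ \sum_h\ell_n^h=E_n,\ \ \underline\ell_n^h\le\ell_n^h\le\overline\ell_n^h\ \ \forall h\Big\},\tag{1}$$
where $\underline\ell_n^h\ge0$. We write $\mathcal L:=\prod_n\mathcal L_n$. The energy shares are $e_n:=E_n/\sum_mE_m$, with extreme values $e_{\min}$ and $e_{\max}$. A consumer is *fixed* if his lower and upper bounds coincide.

Each consumer has a preferred profile $\hat\ell_n\in\mathcal L_n$ and a weight $\omega_n>0$. The individual and total discomforts are
$$d_n(\ell):=\omega_n\|\ell_n-\hat\ell_n\|^2,\qquad D(\ell):=\sum_nd_n(\ell).\tag{2}$$

### B. Billing mechanisms

With $\ell^h:=\sum_n\ell_n^h$, the system cost is
$$\mathcal C(\ell):=\sum_h\big(a_{1,h}\ell^h+a_2(\ell^h)^2\big),\qquad a_{1,h}\ge0,\quad a_2>0.\tag{3}$$
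The nonflexible load enters through $a_{1,h}$, which is independent of $h$ when that load is constant. The two bills are
$$b_n^{\rm DP}(\ell):=e_n\,\mathcal C(\ell),\qquad b_n^{\rm HP}(\ell):=\sum_h\ell_n^h\,(a_{1,h}+a_2\ell^h).\tag{4}$$

### C. Equilibria

Consumer $n$ minimizes $(1-\alpha)b_n+\alpha d_n$. For $\alpha\in(0,1)$ this amounts to minimizing $b_n+\kappa d_n$, where
$$\kappa:=\frac{\alpha}{1-\alpha}\in(0,\infty)$$
is the monetary value of one unit of discomfort.

By [6, Thms. 1–2 and Cor. 1], each game has a unique Nash equilibrium for $\kappa>0$. We denote it by $x(\kappa)$. It is the minimizer over $\mathcal L$ of the strictly convex potential
$$\mathcal C+\kappa\sum_n\frac{d_n}{e_n}\qquad\text{for DP},\tag{5}$$
$$\sum_h\Big[a_{1,h}\ell^h+\frac{a_2}2\Big((\ell^h)^2+\sum_n(\ell_n^h)^2\Big)\Big]+\kappa D\qquad\text{for HP}.\tag{6}$$

## III. Social Loss versus System Gain

The social cost of [6], divided by $1-\alpha$, is $\mathcal C+\kappa D$. Let $V(\kappa)$ be its minimum over $\mathcal L$, and let $\mathcal C^*:=V(0)>0$. The Price of Anarchy and the Price of Efficiency (PoE) of [6] are
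$$\mathrm{PoA}(\kappa)=\frac{\mathcal C(x(\kappa))+\kappa D(x(\kappa))}{V(\kappa)},\qquad \mathrm{PoE}(\kappa)=\frac{\mathcal C(x(\kappa))}{\mathcal C^*}.$$

**Definition 1 (Gain).** The gain from DR is $G:=\mathcal C(\hat\ell)-\mathcal C^*$.

If $G=0$, the preferred profiles are already optimal. We assume $G>0$, except in Sec. IV-E.

**Definition 2 (Loss and area).** The loss of a mechanism is
$$\Lambda(\kappa):=\mathcal C(x(\kappa))+\kappa D(x(\kappa))-V(\kappa)=(\mathrm{PoA}(\kappa)-1)\,V(\kappa),\tag{7}$$
and its area is
$$A:=\int_0^\infty\Lambda(\kappa)\,\frac{d\kappa}\kappa,\qquad\text{where}\quad\frac{d\kappa}{\kappa}=\frac{d\alpha}{\alpha(1-\alpha)}.\tag{8}$$

Only the products $\kappa\omega_n$ matter in the game, so the unit of $\kappa$ is arbitrary. The measure $d\kappa/\kappa$ makes $A$ independent of this unit.

Our results involve the function
$$\psi(t):=t-1-\ln t,$$
which decreases on $(0,1]$, vanishes at 1 and increases afterwards.

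## IV. Properties of the Loss Curves

### A. Integration along the equilibrium path

We use two classical tools. The first is Frullani's formula. If $g$ is continuous on $(0,\infty)$ with finite limits $g(0)$ and $g(\infty)$, then for $\rho>0$,
$$\int_0^\infty\big(g(\rho\kappa)-g(\kappa)\big)\frac{d\kappa}\kappa=\big(g(\infty)-g(0)\big)\ln\rho\tag{9}$$
as an improper integral. The second is the envelope theorem [12], in the following form.

**Lemma 1.** Let $\Phi$ be continuous and convex on $\mathcal L$, and let $Q=\sum_n\beta_nd_n$ with all $\beta_n>0$. Let $y(\kappa)$ be the minimizer of $\Phi+\kappa Q$ over $\mathcal L$, and $U(\kappa)$ the minimum. Then $y$ is continuous and $U'(\kappa)=Q(y(\kappa))$ on $(0,\infty)$. As $\kappa\to0$, $\Phi(y(\kappa))\to\min\Phi$. As $\kappa\to\infty$, $y(\kappa)\to\hat\ell$ and $U(\kappa)\to\Phi(\hat\ell)$. Finally,
$$\int_0^\infty Q(y(\kappa))\,d\kappa=\Phi(\hat\ell)-\min\Phi.\tag{10}$$

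*Proof:* The minimizer is unique and $\mathcal L$ is compact, so $y$ is continuous. The function $U$ is a minimum of affine functions with bounded slopes, so it is concave and Lipschitz on $[0,\infty)$. Its supergradient $Q(y(\kappa))$ is continuous, hence is its derivative. Next,
$$\min\Phi\le\Phi(y(\kappa))\le U(\kappa)\le\Phi(\hat\ell).$$
This gives the limit at 0 and shows that $\kappa Q(y(\kappa))$ is bounded. Thus $y(\kappa)\to\hat\ell$ and $U(\kappa)\to\Phi(\hat\ell)$ at infinity. Integrating $U'$ gives (10). ∎

In particular, $V$ is nondecreasing from $\mathcal C^*$ to $\mathcal C^*+G$.

**Lemma 2.** For either mechanism, assume that $\mathcal C(x(\kappa))\to\mathcal C^*$ as $\kappa\to0$, and that $J:=\int_0^\infty D(x(\kappa))\,d\kappa$ is positive and finite. Then $A\ge G\,\psi(J/G)$.

*Proof:* For any $\rho>0$ the profile $x(\rho\kappa)$ is feasible, so
$$\Lambda(\kappa)\ge\mathcal C(x(\kappa))-\mathcal C(x(\rho\kappa))+\kappa D(x(\kappa))-\kappa D(x(\rho\kappa)).$$
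By Lemma 1, $x(\kappa)\to\hat\ell$ at infinity. Hence (9) gives $A\ge-G\ln\rho+J-J/\rho$. Take $\rho=J/G$. ∎

### B. Area under the daily billing

**Theorem 1.** In every instance,
$$\psi(e_{\max})\,G\ \le\ A^{\rm DP}\ \le\ \psi(e_{\min})\,G.\tag{11}$$
For any given shares, each bound is attained. If the energy needs are equal, then
$$A^{\rm DP}=\Big(\ln N-1+\frac1N\Big)\,G.\tag{12}$$

*Proof:* Define
$$\lambda_n:=\frac1{e_nG}\int_0^\infty d_n(x(\kappa))\,d\kappa,\qquad \bar e:=\sum_n\lambda_ne_n.$$
Lemma 1 applied to (5) shows that $\sum_n\lambda_n=1$ and that $\mathcal C(x(\kappa))\to\mathcal C^*$ as $\kappa\to0$. Also $J=\bar eG$. We prove the finer chain
$$\psi(e_{\max})\le\psi(\bar e)\le\frac{A^{\rm DP}}G\le\bar e-1+\ln\sum_n\frac{\lambda_n}{e_n}\le\psi(e_{\min}).\tag{13}$$
The first inequality holds because $\bar e\le e_{\max}<1$. The second is Lemma 2.

For the third, fix $\theta>0$. Write $x=x(\theta)$ and $q_n:=2\theta\omega_n(\hat\ell_n-x_n)/e_n$. The optimality condition for (5) and the convexity of $\mathcal C$ give
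$$\mathcal C(y)\ge\mathcal C(x)+\sum_n\langle q_n,y_n-x_n\rangle\qquad\forall y\in\mathcal L.$$
We have $\langle q_n,\hat\ell_n-x_n\rangle=2\theta d_n(x)/e_n$, and
$$\langle q_n,y_n-\hat\ell_n\rangle+\kappa\omega_n\|y_n-\hat\ell_n\|^2\ge-\frac{\|q_n\|^2}{4\kappa\omega_n}=-\frac{\theta^2d_n(x)}{\kappa e_n^2}.$$
Therefore, for all $\kappa,\theta>0$,
$$V(\kappa)\ge\mathcal C(x(\theta))+\sum_n\Big(\frac{2\theta}{e_n}-\frac{\theta^2}{\kappa e_n^2}\Big)d_n(x(\theta)).\tag{14}$$
Insert (14) in (7) with $\theta=\rho\kappa$, and integrate using (9):
$$\frac{A^{\rm DP}}G\le-\ln\rho+\bar e-2+\rho\sum_n\frac{\lambda_n}{e_n}.$$
The choice $1/\rho=\sum_n\lambda_n/e_n$ gives the third inequality.

The fourth follows from $\ln t\le t-1$ and $e_n\le1$:
$$\ln\sum_n\lambda_n\frac{e_{\min}}{e_n}\le\sum_n\lambda_n\frac{e_{\min}-e_n}{e_n}\le e_{\min}-\bar e.$$

Last, take any instance with $G>0$ in which all consumers except $n$ are fixed. Then $\lambda_n=1$, and (13) gives $A^{\rm DP}=\psi(e_n)G$. So both bounds are attained. ∎

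The proof only needs $\mathcal C$ to be convex and differentiable, and the sets $\mathcal L_n$ to be convex and compact. Thm. 1 thus also covers nonquadratic system costs and ramping limits.

Since $\mathcal C^*\le V\le\mathcal C^*+G$, the theorem also controls the curve $\mathrm{PoA}-1$ plotted in [6].

**Corollary 1.** Let $P:=\mathcal C(\hat\ell)/\mathcal C^*$ be the PoE at $\alpha=1$. Then
$$\psi(e_{\max})\,\frac{P-1}P\ \le\ \int_0^1\frac{\mathrm{PoA}^{\rm DP}-1}{\alpha(1-\alpha)}\,d\alpha\ \le\ \psi(e_{\min})\,(P-1).$$

### C. Area under the hourly billing

A restriction is needed for HP. The potential (6) remains strictly convex at $\kappa=0$, so $\Lambda^{\rm HP}$ is continuous there. Hence $A^{\rm HP}=\infty$ whenever HP is inefficient without preferences, however slightly. This is the case on the data of [6], where the PoA at $\alpha=0$ is 1.0015.

We therefore consider a multi-period version of the simplified framework of [6]. Let $z_n:=(E_n/H,\dots,E_n/H)$ be the flat profile, and set
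$$I(\ell):=a_2\sum_n\|\ell_n-z_n\|^2,\qquad G_{\rm ind}:=I(\hat\ell).$$

**Theorem 2.** Assume that $a_{1,h}$ does not depend on $h$, and that $\omega_n=\omega$ and $z_n\in\mathcal L_n$ for all $n$. Then
$$G\,\psi\Big(\frac{G+G_{\rm ind}}{2G}\Big)\ \le\ A^{\rm HP}\ \le\ \Big(\ln2-\frac12\Big)G+\frac{G_{\rm ind}}2.\tag{15}$$
In particular, $\big|A^{\rm HP}-(\ln2-\tfrac12)G\big|\le G_{\rm ind}/2$.

*Proof:* On $\mathcal L$, each $\ell_n-z_n$ is orthogonal to the constant vectors. Thus
$$\mathcal C(\ell)=\mathcal C^*+a_2\Big\|\sum_n(\ell_n-z_n)\Big\|^2,$$
and (6) equals $\frac12(\mathcal C+I)+\kappa D$ up to a constant. The profile $z$ minimizes both $\mathcal C$ and $I$. By Lemma 1, $\mathcal C(x(\kappa))\to\mathcal C^*$ as $\kappa\to0$, and $J=(G+G_{\rm ind})/2$. Lemma 2 gives the lower bound. This bound equals
$$(\ln2-\tfrac12)G+\tfrac12G_{\rm ind}-G\ln(1+G_{\rm ind}/G),$$
which is at least $(\ln2-\frac12)G-\frac12G_{\rm ind}$.

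For the upper bound, let $x=x(\kappa)$, $F:=\mathcal C+2\kappa D$ and $\tau:=2\kappa\omega/a_2$. The profile $x$ minimizes $F+I$. Its optimality condition and the strong convexity of $F$ give, for $y\in\mathcal L$,
$$F(y)-F(x)\ge-2a_2\langle x-z,y-x\rangle+a_2\tau\|y-x\|^2\ge-I(x)/\tau.$$
Hence $F(x)\le V(2\kappa)+I(x)/\tau$.

We bound $I(x)$ by the usual nonexpansiveness argument for proximal maps [13]. Let $p:=z+\frac\tau{1+\tau}(\hat\ell-z)$. Completing the square shows that $x$ minimizes $\mathcal C+a_2(1+\tau)\|\cdot-p\|^2$ over $\mathcal L$. Since
$$\langle\nabla\mathcal C(x),z-x\rangle\le\mathcal C(z)-\mathcal C(x)\le0,$$
the optimality condition in the direction $z-x$ forces $\langle x-p,z-x\rangle\ge0$. Thus $\|x-z\|\le\|p-z\|$, that is, $I(x)\le\tau^2G_{\rm ind}/(1+\tau)^2$. We obtain
$$\Lambda^{\rm HP}(\kappa)\le V(2\kappa)-V(\kappa)-\kappa D(x(\kappa))+\frac{\tau}{(1+\tau)^2}G_{\rm ind}.\tag{16}$$
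Integrating against $d\kappa/\kappa=d\tau/\tau$ yields $A^{\rm HP}\le G\ln2-J+G_{\rm ind}$, as claimed. ∎

Under these assumptions, $G_{\rm ind}$ is the sum of the gains that the consumers would achieve if each were alone in the system. Replicating a population $k$ times multiplies $G$ by $k^2$ and $G_{\rm ind}$ by $k$. So $A^{\rm HP}/G$ tends to $\ln2-\frac12\simeq0.193$, while $A^{\rm DP}/G$ grows like $\ln k$. The comparison already applies to small populations.

**Corollary 2.** Under the assumptions of Thm. 2, suppose that $e_{\max}\le1/5$ and that $\langle\hat\ell_m-z_m,\hat\ell_n-z_n\rangle\ge0$ for all $m,n$. Then $A^{\rm HP}<A^{\rm DP}$.

*Proof:* Here $G_{\rm ind}\le G$, so $A^{\rm HP}\le G\ln2<G\psi(1/5)\le A^{\rm DP}$. ∎

When the preferences nearly cancel out, the order is reversed. For given shares, (11) and (15) give $A^{\rm HP}>A^{\rm DP}$ once $G_{\rm ind}/G$ is large enough.

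### D. Height of the peak

A fixed area could still be spread thinly over a very wide range of $\kappa$. With a common weight, the number of periods limits this spreading.

**Theorem 3.** Assume that $\omega_n=\omega$ for all $n$. Let $\psi_0:=\psi(e_{\max})$ and $M:=H^5\sum_ne_n^{-2}$. Then
$$\sup_\kappa\Lambda^{\rm DP}(\kappa)\ \ge\ \frac{\psi_0\,G}{4H\ln(4HM/\psi_0)}.\tag{17}$$
If moreover the energy needs are equal and $N\ge H$, then $\sup_\kappa\Lambda^{\rm DP}\ge G/(224H)$.

*Proof:* Rescaling $\kappa$, we take $\omega=1$. Let $\hat\pi_h:=a_{1,h}+2a_2\hat\ell^h$ be the marginal costs at $\hat\ell$. Sort them, and let $\gamma_1,\gamma_2,\dots$ be the positive gaps between consecutive values. Define at most $H$ scales by
$$\kappa_0:=a_2,\qquad \kappa_j:=\gamma_j^2/G\quad(j\ge1),$$
and put
$$\mu(\kappa):=\max_j\ \min\{\kappa/\kappa_j,\ \kappa_j/\kappa\}.$$
We show that the loss is small when $\kappa$ is far from all these scales.

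*Step 1: three bounds on a transfer.* Fix $\kappa$. Let $x=x(\kappa)$, $v_n:=x_n-\hat\ell_n$ and $Z:=\sum_nv_n$. The marginal costs at $x$ are $\pi:=\hat\pi+2a_2Z$.

The entries of $v_n$ sum to zero. We can thus decompose $v_n$ into positive transfers from periods $h$ with $v_n^h<0$ to periods $k$ with $v_n^k>0$, with at most one transfer per pair $(h,k)$. Each $|v_n^h|$ is the sum of the transfers of $n$ that involve $h$.

Consider a transfer of size $t$ from $h$ to $k$, and set $\Delta:=\pi_h-\pi_k$. Since $\hat\ell_n\in\mathcal L_n$, consumer $n$ can move a small amount back from $k$ to $h$. This is not profitable, so
$$e_n\Delta\ge2\kappa\,(|v_n^h|+|v_n^k|)\ge4\kappa t.$$
In particular $t\le\Delta/(4\kappa)$, and every transfer goes to a period of strictly lower marginal cost.

Expanding $\mathcal C$ around $x$ gives
$$G\ge\mathcal C(\hat\ell)-\mathcal C(x)=\sum_{\text{all transfers}}t\Delta+a_2\|Z\|^2.\tag{18}$$
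All terms are nonnegative, so $t\le G/\Delta$ and $\|Z\|^2\le G/a_2$.

Finally, no transfer enters the set $S:=\{i:\pi_i\ge\pi_h\}$ from outside, and ours leaves it. Hence $t\le-\sum_{i\in S}Z^i\le\sqrt{HG/a_2}$. With $r:=\Delta^2/G$, the three bounds read
$$\frac{\kappa t^2}G\le\min\Big\{\frac r{16\kappa},\ \frac\kappa r,\ \frac{H\kappa}{a_2}\Big\}.\tag{19}$$

*Step 2: localization.* If $r\le32a_2$, the right side of (19) is at most $\min\{2a_2/\kappa,\,H\kappa/a_2\}\le H\mu(\kappa)$.

If $r>32a_2$, then $\hat\Delta:=\hat\pi_h-\hat\pi_k$ satisfies
$$|\Delta-\hat\Delta|=2a_2|Z^h-Z^k|\le\sqrt{8a_2G}<\Delta/2.$$
So $\hat\Delta$ is positive, and it is a sum of fewer than $H$ gaps. The largest of them, $\gamma_j$, satisfies $\frac23\gamma_j\le\Delta\le2H\gamma_j$. This gives $\frac49\kappa_j\le r\le4H^2\kappa_j$, and the right side of (19) is at most $H^2\mu(\kappa)$.

In both cases $\kappa t^2\le H^2G\mu(\kappa)$. Each of the $H$ numbers $|v_n^h|$ is a sum of at most $H$ transfers, so $\kappa d_n(x)\le H^5G\mu(\kappa)$. Now (14) with $\theta=\kappa$ gives
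$$\Lambda^{\rm DP}(\kappa)\le\kappa\sum_n(1/e_n-1)^2d_n(x)\le MG\,\mu(\kappa).\tag{20}$$

*Step 3: use of the area.* Let $T:=\ln(4HM/\psi_0)$, which is positive because $\psi_0\le1/e_{\max}\le M$. The windows $\{|\ln(\kappa/\kappa_j)|\le T\}$ have total measure at most $2HT$ for $d\kappa/\kappa$. By (20), the area outside them is at most $2HMG\exp(-T)=\psi_0G/2$. By Thm. 1, the area inside them is at least $\psi_0G/2$. This proves (17).

For equal needs, $M=H^5N^3$. For every $N\ge2$ we have $\psi(1/N)\ge\frac14\ln N$ and $4/\psi(1/N)\le32\le N^5$. If $H\le N$, it follows that $T\le14\ln N$, and (17) gives $G/(224H)$. ∎

We have not optimized the constant. Sec. V-B shows that the order $1/H$ cannot be improved.

### E. Attainable curves

In this subsection the billing is DP, the energy needs are equal, and $G=0$ is allowed.

**Definition 3 (Admissible function).** A function $V$ on $(0,\infty)$ is admissible if it lies between two positive constants, $V$ is concave, and $t\mapsto V(1/t)$ is convex.

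Such a function is nondecreasing, with limits $V(0)$ and $V(\infty)$. It is continuously differentiable, because the two curvature conditions order its one-sided derivatives in opposite ways. We set
$$c(\theta):=V(\theta)-\theta V'(\theta).$$
By concavity, $c$ is nondecreasing and $\theta V'(\theta)\le2(V(\theta)-V(\theta/2))$. So $c$ has the same limits as $V$ at $0$ and $\infty$.

**Theorem 4.** Fix $N\ge2$.

(i) In every instance with equal energy needs, the optimal social cost $V$ is admissible, and under DP
$$\mathrm{PoE}(\kappa)=\frac{c(N\kappa)}{V(0)},\qquad\mathrm{PoA}(\kappa)=\frac{V(N\kappa)+(N-1)\,c(N\kappa)}{N\,V(\kappa)}.\tag{21}$$
Moreover, with $\bar P(\kappa):=\int_0^1\mathrm{PoE}(\kappa/u)\,du$,
$$\mathrm{PoA}(\kappa)=\frac{\bar P(\kappa)+(N-1)\,\mathrm{PoE}(\kappa)}{N\,\bar P(\kappa/N)}.\tag{22}$$

(ii) Conversely, for every admissible $V$, the two functions in (21) are uniform limits of the PoE and PoA curves of a sequence of instances. These instances have $N$ consumers, equal needs and $\omega_n=1$, and their horizons may grow.

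*Proof of (i):* By (5), $x(\kappa)$ is the social optimum at level $N\kappa$. Lemma 1 then gives $D(x(\kappa))=V'(N\kappa)$ and $\mathcal C(x(\kappa))=c(N\kappa)$, which yields (21).

We already know that $V$ is concave and lies between $\mathcal C^*$ and $\mathcal C^*+G$. The right side of (14) is affine in $1/\kappa$, and equality holds for $\theta=\kappa/N$. So $V(1/t)$ is a supremum of affine functions of $t$, hence convex.

Integrating $(V/\theta)'=-c/\theta^2$ from $\theta$ to $\infty$ gives $V(\theta)=\int_0^1c(\theta/u)\,du$. Thus $V(N\kappa)=\mathcal C^*\bar P(\kappa)$, and (22) follows.

*Proof of (ii):* If $V$ is constant, let all consumers be fixed. Otherwise put $r_\theta:=\sqrt{V'(\theta)}$. By admissibility, $r_\theta$ is nonincreasing and $\theta r_\theta$ is nondecreasing. So $r_\theta$ is positive and locally Lipschitz. It tends to 0 at infinity because $V$ is bounded.

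*Step 1: a scalar problem.* For $\eta>0$, let
$$g_\eta(r):=V(\eta)+\eta(r-r_\eta)^2-\eta r^2.$$
This is an affine function of slope $-2\eta r_\eta$, with $g_\eta(r_\eta)=c(\eta)$. The derivative of $\theta\mapsto c(\theta)-g_\eta(r_\theta)$ equals $2|r'_\theta|(\theta r_\theta-\eta r_\eta)$ almost everywhere. It is nonpositive for $\theta<\eta$ and nonnegative for $\theta>\eta$. Hence $g_\eta(r_\theta)\le c(\theta)$ for all $\theta$. Letting $\theta\to\infty$ gives $g_\eta(0)\le V(\infty)$.

For a finite nonempty set $\Theta\subset(0,\infty)$, define $f:=\max\{V(0),\,\max_{\eta\in\Theta}g_\eta\}$ on $[0,\infty)$. For $\theta\in\Theta$ we have $f\ge g_\theta$ and $f(r_\theta)=c(\theta)$. Therefore
$$\min_{r\ge0}\big(f(r)+\theta r^2\big)=V(\theta)\qquad\forall\theta\in\Theta,\tag{23}$$
and $V(\max\Theta)\le f(0)\le V(\infty)$.

The function $f$ is convex and piecewise affine. It decreases until it reaches $V(0)$ at some $\bar r>0$, and is constant afterwards. Let $\delta_i$ and $-\sigma_i$ be the lengths and slopes of its pieces on $[0,\bar r]$.

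*Step 2: an instance.* Take an integer $K\ge1$, and set $a_2=1/K$ and $E_n=\bar r$ for all $n$. The periods are as follows.

- In period 0, $a_{1,0}=0$. Consumer 1 has bounds $[0,\bar r]$ and preferred load 0.
- For each $i$ there are $K$ periods with $a_{1,h}=\sigma_i$. In each, consumer 1 has bounds $[0,\delta_i/K]$ and preferred load $\delta_i/K$.
- One last period, unavailable to consumer 1, has $a_{1,h}=V(0)/((N-1)\bar r)$. The other consumers are fixed and consume only there.

Suppose that consumer 1 puts a load $r$ in period 0. The linear part of $\mathcal C$ is smallest when he empties the most expensive periods first, and it then equals $f(r)$. The quadratic part is at most $N^2\bar r^2/K$. The discomfort lies between $r^2$ and $r^2+\bar r^2/K$. By (23), as $K\to\infty$ the optimal social cost tends to $V(\theta)$ for each $\theta\in\Theta\cup\{0\}$. Its value at infinity, $\mathcal C(\hat\ell)$, tends to $f(0)$.

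*Step 3: convergence.* Take increasing sets $\Theta_m$ with dense union in $(0,\infty)$, and take $K_m$ large enough. The optimal social costs $V_m$ then converge to $V$ on a dense subset of $[0,\infty]$ that contains both endpoints. They are monotone and $V$ is continuous, so the convergence is uniform. By concavity, $V_m'\to V'$ pointwise. The same argument therefore applies to the monotone functions $c_m=V_m-\theta V_m'$. The denominators in (21) stay bounded away from zero, which ends the proof. ∎

The PoE was introduced in [6] for a provider that cannot observe discomfort. With equal needs, (22) shows that knowing the whole PoE curve is enough to recover the PoA curve.

## V. Explicit Examples

### A. Two periods

Consider the example plotted in [6]: $H=2$, $a_{1,h}=0$, $a_2=\omega_n=E_n=1$, bounds $[0,1]$ and $\hat\ell_n=(1,0)$. Here $\mathcal C^*=G=N^2/2$ and $G_{\rm ind}=G/N$. Optima and equilibria are symmetric, and
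$$V(\theta)=\mathcal C^*+\frac{G\theta}{N+\theta}.$$

On symmetric profiles, $I=(\mathcal C-\mathcal C^*)/N$. The equilibrium is therefore the optimum at level $\kappa/t$, with $t=1/N$ for DP and $t=(N+1)/(2N)$ for HP. This gives
$$\Lambda(\kappa)=V(\kappa/t)-V(\kappa)-(1/t-1)\,\kappa V'(\kappa/t),$$
so $A=\psi(t)G$ by (9) and (10). In particular, the lower bound in (15) is attained.

| $N$ | 2 | 5 | 30 | 1000 |
|---|---|---|---|---|
| $A^{\rm DP}/G$ | 0.193 | 0.809 | 2.435 | 5.909 |
| $A^{\rm HP}/G$ | 0.038 | 0.111 | 0.177 | 0.193 |

For this example we can also prove the unimodality observed in [6]. By (21),
$$\mathrm{PoA}^{\rm DP}=\frac{\big(N+\alpha+(N-1)\alpha^2\big)\big(N-(N-1)\alpha\big)}{N\big(N-(N-2)\alpha\big)}.$$
This function takes each value at most three times. It is at least 1 on $[0,1]$ and equals 1 at both ends. With two peaks it would take some value four times, so it is unimodal.

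### B. Many peaks

We say that a curve has at least $k$ peaks if there are points $t_0<\dots<t_{2k}$ such that its value at each $t_{2j-1}$ exceeds its values at $t_{2j-2}$ and $t_{2j}$.

**Theorem 5.** Let $N\ge2$, $H\ge2$, $k:=\lfloor H/2\rfloor$ and $\varepsilon>0$. There is an instance with equal energy needs and a common weight in which $\mathrm{PoA}^{\rm DP}$ has at least $k$ peaks and
$$\sup_\kappa\Lambda^{\rm DP}(\kappa)\le(1+\varepsilon)\,G/k.$$

*Proof:* Take $a_2=\omega_n=1$ and $R\ge8N$. Form $k$ pairs of periods $(j,j')$, $1\le j\le k$. If $H$ is odd, the last period is unavailable to everyone.

In both periods of pair $j$, consumer 1 has bounds $[0,R^{-j}]$. He prefers the load $R^{-j}$ in $j$ and 0 in $j'$. The other consumers are fixed at the profile $\hat\ell_1$. Choose the $a_{1,h}$ so that the marginal costs at $\hat\ell$ are $B+R^j/2$ in $j$ and $B-R^j/2$ in $j'$. The constant $B$ is taken large enough that $a_{1,h}\ge0$ and $\mathcal C^*\ge k$.

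Let $s_j$ be the load removed from $j$ and $s_j'$ the load added to $j'$. Both lie in $[0,R^{-j}]$, and $\sum_js_j=\sum_js_j'$. Hence
$$\mathcal C+\theta D=\mathcal C(\hat\ell)+\frac12\sum_j\big(\varphi_j^\theta(s_j)+\varphi_j^\theta(s_j')\big),\qquad\varphi_j^\theta(s):=2(1+\theta)s^2-R^js.$$
Minimizing each term separately respects the energy constraint, and gives
$$s_j=s_j'=s_j(\theta):=\min\Big\{R^{-j},\ \frac{R^j}{4(1+\theta)}\Big\}.$$
In particular $G=\sum_j(1-2R^{-2j})$, which is below $k$ and tends to $k$ as $R\to\infty$.

The optimum corresponds to $\theta=\kappa$ and the equilibrium to $\theta=N\kappa$. So $\Lambda^{\rm DP}=\sum_j\Lambda_j$, with
$$\Lambda_j(\kappa):=\varphi_j^\kappa(s_j(N\kappa))-\varphi_j^\kappa(s_j(\kappa)).$$
The first term is nonpositive, since $0\le s_j(N\kappa)\le s_j(\kappa)$. Thus
$$0\le\Lambda_j(\kappa)\le\min\Big\{1,\frac{R^{2j}}{8\kappa}\Big\}.\tag{24}$$
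Moreover $\Lambda_j(\kappa)=0$ when $\kappa\le R^{2j}/(8N)$, because both loads then equal $R^{-j}$.

If $\Lambda^{\rm DP}(\kappa)>0$, let $j$ be the largest index with $\kappa>R^{2j}/(8N)$. By (24),
$$\Lambda^{\rm DP}(\kappa)\le1+\sum_{i<j}\frac{R^{2i}}{8\kappa}\le1+\frac N{R^2-1}.$$
This proves the bound on the supremum for large $R$.

Now let $R\to\infty$. For $1\le j\le k$, we have $\Lambda_j(R^{2j})\to(1-1/N)^2/8>0$. For $0\le j\le k$, the terms $\Lambda_i(R^{2j+1})$ with $i>j$ vanish, so (24) gives $\Lambda^{\rm DP}(R^{2j+1})\to0$. Since $\mathcal C^*\le V\le2\mathcal C^*$, for large $R$ the PoA is higher at each $R^{2j}$ than at $R^{2j-1}$ and $R^{2j+1}$. ∎

## VI. Conclusion

The inefficiency of daily billing at intermediate preference levels is forced by the billing rule. With equal energy needs, its area is exactly $\ln N-1+1/N$ times the gain from DR, whatever the constraints and preferred profiles. The data can split this area into several peaks. With a common weight and $N\ge H$, however, some preference level always loses a fraction of order at least $1/H$ of the gain. Under the assumptions of Thm. 2, the corresponding constant for hourly billing tends to $\ln2-1/2$ as a population is replicated.

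Two questions remain open. When hourly billing is inefficient at $\alpha=0$, its area diverges, and we do not know whether a renormalized area obeys a similar law. When $N$ is much smaller than $H$, Thms. 3 and 5 differ by a factor logarithmic in $H$.
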